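# Acceleration of Momentum Methods for Nonlinear Equality-Constrained Optimization Requires Projected Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ways of adding momentum to a first-order SQP method for nonlinear equality-constrained optimization are compared. In one, due to Wang, Piermarini, Zhu, and Curtis, gradient estimates are projected onto the null space of the constraint Jacobian before they are averaged. In the other, only the final step is projected. The order of these operations is shown to decide whether momentum accelerates. For problems with bounded third derivatives and gradient noise of variance $M^2$, the projected heavy-ball method with clipped momentum and iterate averaging finds an $\epsilon$-approximate first-order point in $O(\epsilon^{-7/4}+M^2\epsilon^{-7/2})$ iterations. For fixed $M>0$, the clipping can be omitted. By contrast, every deterministic optimizer that receives unprojected gradients needs $\Omega(\epsilon^{-2})$ iterations, even without noise. Near a solution, projected momentum attains Polyak's rate for the reduced Hessian of the Lagrangian. The best rate of stationary linear momentum with unprojected gradients is determined up to a constant factor in the iteration count.

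## 1 Introduction

Stochastic sequential quadratic programming (SQP) methods [1] combine a Newton step toward feasibility with a step in the null space of the constraint Jacobian. It is natural to let a momentum-based optimizer, such as the heavy-ball method [2] or Adam [3], propose the second step. One must then decide what to feed the optimizer. Márquez-Neila, Salzmann, and Fua [4] average raw gradient estimates, whereas Wang, Piermarini, Zhu, and Curtis [5] average projected ones. Both choices also appear in the constrained training of language models [6, 7].

The experiments in [5] favor projection, but the theory there does not separate the two choices. The heavy-ball bound in [5] gives $O(\epsilon^{-4})$ iterations to reach a projected gradient of norm $\epsilon$, with or without noise, and it worsens as the momentum parameter grows. We ask the following question: *is there anything that momentum can achieve with projected gradients that it cannot achieve with raw ones?*

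The answer is acceleration, and we prove it in three parts.

1. If the third derivatives are bounded, then the heavy-ball method of [5], with clipped momentum and iterate averaging, needs $O(\epsilon^{-7/4}+M^2\epsilon^{-7/2})$ iterations. Here $M^2$ bounds the noise variance. Without clipping, it needs $O(\epsilon^{-2}+M^2\epsilon^{-7/2})$ iterations (Theorem 3.1).
2. No deterministic optimizer that sees only raw gradients improves on $\epsilon^{-2}$. This holds for any memory, scaling, clipping, or step-size schedule, and for any affine combination of the iterates as output (Theorem 3.2).
3. Suppose that the reduced Hessian of the Lagrangian at a solution has spectrum in $[\mu,L]$, and that the constraints contribute a term of norm at most $b\le L$ to it. Then projected momentum needs of order $\sqrt{L/\mu}$ iterations per digit. The best stationary linear scheme with raw gradients is slower by a factor of order $\sqrt{1+b/\mu}$ (Theorem 4.1).

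The best bounds that we know for first-order SQP methods are $O(\epsilon^{-2})$ without noise and $O(\epsilon^{-4})$ with noise of bounded variance [8, 9, 10]. They require one derivative fewer than ours. Faster methods for equality constraints use stronger oracles. Variance reduction gives $O(\epsilon^{-3})$, but needs mean-squared smoothness and evaluations of one sample at two points [11]. Riemannian acceleration gives $\tilde O(\epsilon^{-7/4})$ for exact gradients by using the exponential map of the feasible set [12]. Smooth exact penalty functions [13, 14] have gradients that involve second derivatives. As far as we know, Theorem 3.1 is the first bound of its order that uses only one gradient estimate, one constraint value, and one Jacobian per iteration. It has no logarithmic or dimension-dependent factors.

The same order was obtained without constraints, by a different algorithm, in [15]. In that setting the exponent $7/2$ matches a lower bound [16]. Our analysis borrows several ideas from the unconstrained literature. Evaluating the gradient at an average of the iterates is used in [17, 18, 19], the trapezoidal rule in [18], and clipped momentum in [20]. Our merit function is Fletcher's [13], without its penalty term.

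Slow examples for steepest descent on functions with Lipschitz Hessians go back to [21]. Theorem 3.2 needs a different construction because it must cover arbitrary schedules of long and negative steps, and long steps do accelerate convex problems [22]. The function-theoretic tool in Theorem 4.1 is Tannenbaum's gain-margin argument [23], which was applied to the unconstrained heavy-ball method in [24].

### 1.1 Outline

The problem class and the two schemes are stated in §2. Worst-case complexity is studied in §3 and local rates in §4. Concluding remarks are given in §5.

## 2 Problem Formulation and Two Momentum SQP Schemes

We consider
$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{1}
$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are continuous and $1\le m<n$. Norms are Euclidean norms and the operator norms that they induce. Where the Jacobian $J=\nabla c^T$ has full row rank, define
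$$
J^\dagger=J^T(JJ^T)^{-1},\qquad P=I-J^\dagger J,\qquad y=-(J^\dagger)^T\nabla f,\qquad G=P\nabla f=\nabla f+J^Ty.
$$
The first-order conditions for (1) are $G(x)=0$ and $c(x)=0$. A subscript $k$ on a function denotes its value at the iterate $x_k$.

An *optimizer* is any sequence of maps $\mathcal O_k:(\mathbb R^n)^k\to\mathbb R^n$. Given gradient estimates $g_k\approx\nabla f(x_k)$, both schemes set
$$
x_{k+1}=x_k+d_k,\qquad d_k=-J_k^\dagger c_k+P_kr_k. \tag{2}
$$
Thus $d_k$ minimizes $\frac12\|d\|^2-r_k^Td$ subject to $c_k+J_kd=0$. The schemes differ only in the input to the optimizer:
$$
\text{projected: }\ r_k=\mathcal O_k(P_1g_1,\dots,P_kg_k),\qquad
\text{unprojected: }\ r_k=\mathcal O_k(g_1,\dots,g_k).
$$
For affine constraints and the heavy-ball optimizer, they generate the same iterates.

Let $\mathcal F_k$ be the $\sigma$-algebra generated by the run before $g_k$ is drawn, and let $\mathcal S=c^{-1}(0)$.

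**Assumption 2.1.** There are constants $\Gamma\ge1$ and $M\ge0$ with the following properties.

- On $\mathcal X=\{x:\operatorname{dist}(x,\mathcal S)<1/\Gamma\}$, the functions $f$ and $c$ are three times continuously differentiable, and their derivatives of orders one to three have norm at most $\Gamma$.
- On $\mathcal X$, the smallest singular value of $J$ is at least $1/\Gamma$.
- One has $x_1\in\mathcal S$ and $f(x_1)-\inf_{\mathcal S}f\le\Gamma$.
- Whenever $x_k\in\mathcal X$, the error $\xi_k=P_kg_k-G_k$ satisfies $\mathbb E[\xi_k\mid\mathcal F_k]=0$ and $\mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le M^2$.

The set $\mathcal X$ need not be convex, and the iterates are not assumed to stay in it. We measure accuracy by
$$
R(x)=\min\{1,\|G(x)\|+\|c(x)\|\}\quad\text{for }x\in\mathcal X,\qquad R(x)=1\quad\text{otherwise}.
$$

The letter $C$ denotes a positive constant that depends only on $\Gamma$ and may change from line to line. By the rules for differentiating products and inverses, $J^\dagger$, $P$, $y$, $G$, and their first two derivatives are bounded by $C$ on $\mathcal X$. Joining a point to a nearest point of $\mathcal S$ shows that $\|c\|\le1$ and $f\ge\inf_{\mathcal S}f-1$ on $\mathcal X$. Hence the merit function $\phi=f+y^Tc$ satisfies
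$$
\phi(x)\ge\phi(x_1)-C\quad\text{for all }x\in\mathcal X. \tag{3}
$$

## 3 Worst-Case Complexity

### 3.1 Projected Momentum

We analyze Algorithm 1, which is a projected scheme. With $\Lambda=\infty$, its iterates $x_k$ are those of [5, Algorithm 2] with $\alpha=\rho_k=1$ and $h_k=1/\eta$. The averages $\bar x_k$ serve only as output. Throughout, we write $\gamma=1-\beta$.

> **Algorithm 1** Projected Heavy-Ball SQP with Clipping and Averaging
>
> **Require:** $x_1\in\mathcal S$, $\beta\in[0,1)$, $\eta>0$, and $\Lambda\in(0,\infty]$
>
> Set $r_0\leftarrow0$ and $\bar x_0\leftarrow x_1$. For $k=1,2,\dots$:
>
> 1. compute a gradient estimate $g_k$;
> 2. set $\tilde r_k\leftarrow\beta r_{k-1}-\eta P_kg_k$;
> 3. let $r_k$ be the projection of $\tilde r_k$ onto the ball $\{r:\|r\|\le\Lambda\}$;
> 4. compute $x_{k+1}$ by (2);
> 5. set $\bar x_k\leftarrow\beta\bar x_{k-1}+\gamma x_k$.

We first show that the iterates remain close to the feasible set. Let $a_k=\|r_k\|^2+\|c_k\|$.

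**Lemma 3.1.** *Suppose that Assumption 2.1 holds and $\Lambda\le1/(4\Gamma^2)$. Then, for all $k$, the closed ball of radius $1/(2\Gamma)$ about $x_k$ lies in $\mathcal X$ and contains $x_{k+1}$. In addition,*
$$
\|d_k\|^2\le a_k\le2\Gamma\Lambda^2,\qquad \|c_{k+1}\|\le\Gamma a_k,\qquad \sum_{j=1}^k a_j\le2\Gamma\sum_{j=1}^k\|r_j\|^2.
$$

*Proof.* We show by induction that $\|c_k\|\le\Gamma\Lambda^2$ and $\operatorname{dist}(x_k,\mathcal S)\le\Lambda/4$. Both hold for $k=1$. If they hold for $k$, then the orthogonality of the two parts of $d_k$ gives
$$
\|d_k\|^2\le\|r_k\|^2+\Gamma^2\|c_k\|^2\le\|r_k\|^2+\|c_k\|/\Gamma\le2\Lambda^2.
$$
The claims about the ball follow. Since $c_k+J_kd_k=0$, Taylor's theorem yields
$$
\|c_{k+1}\|\le\tfrac{\Gamma}{2}\|d_k\|^2\le\tfrac{\Gamma}{2}\|r_k\|^2+\tfrac12\|c_k\|\le\Gamma\Lambda^2. \tag{4}
$$

Now consider the solution of $\dot z=-J(z)^\dagger c_{k+1}$ with $z(0)=x_{k+1}$. Its speed is at most $\Gamma^2\Lambda^2\le\Lambda/4$. It therefore stays within distance $2\Lambda<1/\Gamma$ of $\mathcal S$ and exists on $[0,1]$. Along it, $c(z(t))=(1-t)c_{k+1}$. Hence $\operatorname{dist}(x_{k+1},\mathcal S)\le\Lambda/4$, which completes the induction.

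Finally, summing (4) and using $c_1=0$ gives $\sum_{j\le k}\|c_j\|\le\Gamma\sum_{j\le k}\|r_j\|^2$. The stated bounds follow. ∎

A standard descent inequality has an error of order $\|d_k\|^2$, which is too large to permit acceleration. The next lemma attaches a coefficient to this error that can be made small.

**Lemma 3.2.** *Under the conditions of Lemma 3.1, for all $k$,*
$$
(1+\beta)(\phi_{k+1}-\phi_k)\le(G_k+\beta G_{k+1})^Tr_k+C\big(\gamma+\Lambda+\|G_{k+1}\|\big)a_k.
$$

*Proof.* Fix $k$ and let $\mathcal L(x)=f(x)+\frac12(y_k+y_{k+1})^Tc(x)$. Direct calculation gives
$$
\begin{aligned}
\phi_{k+1}-\phi_k&=\mathcal L(x_{k+1})-\mathcal L(x_k)+\tfrac12(y_{k+1}-y_k)^T(c_k+c_{k+1}),\\
\nabla\mathcal L(x_k)+\nabla\mathcal L(x_{k+1})&=G_k+G_{k+1}+\tfrac12(J_k-J_{k+1})^T(y_{k+1}-y_k).
\end{aligned}
$$
By the trapezoidal rule, $\mathcal L(x_{k+1})-\mathcal L(x_k)$ differs from $\frac12(\nabla\mathcal L(x_k)+\nabla\mathcal L(x_{k+1}))^Td_k$ by at most $C\|d_k\|^3$. Each of $y$, $J$, $P$, and $G$ changes by at most $C\|d_k\|$ during the step. Lemma 3.1 therefore gives
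$$
\phi_{k+1}-\phi_k\le\tfrac12(G_k+G_{k+1})^Td_k+C\Lambda a_k.
$$
Multiply by $1+\beta$ and use
$$
\tfrac{1+\beta}{2}(G_k+G_{k+1})=G_k+\beta G_{k+1}+\tfrac{\gamma}{2}(G_{k+1}-G_k).
$$
The last term contributes at most $C\gamma a_k$.

It remains to replace $d_k$ by $r_k$. Since $P_k(d_k-r_k)=0$, one has $G_k^T(d_k-r_k)=0$ and
$$
G_{k+1}^T(d_k-r_k)=G_{k+1}^T(P_{k+1}-P_k)(d_k-r_k)\le C\|G_{k+1}\|a_k.\qquad∎
$$

The term with $\|G_{k+1}\|$ is caused by the rotation of the null space and has no unconstrained counterpart. We control it by observing that a large gradient forces clipping, and that clipping dissipates energy. Let $q_k=\tilde r_k-r_k$ be the part of the momentum that is clipped.

**Lemma 3.3.** *Under Assumption 2.1, there is $\theta\in(0,1/(4\Gamma^2)]$, depending only on $\Gamma$, with the following property. If $\max\{\eta,\Lambda\}\le\theta$ and $\min\{\eta,\Lambda\}\le\theta\gamma$, then for all $K$,*
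$$
\gamma\sum_{k=1}^K\mathbb E\big[\|r_k\|^2+\Lambda\|q_k\|\big]\le C(\eta+K\eta^2M^2). \tag{5}
$$
*If in addition $\eta\le\theta\gamma$, then*
$$
\beta^2\Lambda^2\,\mathbb P[q_k\ne0\text{ for some }k\le K]\le C(\eta+K\eta^2M^2). \tag{6}
$$

*Proof.* The constants $C$ in this proof do not depend on $\theta$. The update reads
$$
\eta(G_k+\xi_k)=\beta r_{k-1}-r_k-q_k. \tag{7}
$$
If $q_k\ne0$, then $q_k$ is a positive multiple of $r_k$ and $\|r_k\|=\Lambda$. Thus $q_k^T(r_k+\beta r_{k-1})\ge\gamma\Lambda\|q_k\|$. Taking the inner product of (7) with $r_k+\beta r_{k-1}$ gives
$$
\eta G_k^T(r_k+\beta r_{k-1})\le\beta^2\|r_{k-1}\|^2-\|r_k\|^2-\gamma\Lambda\|q_k\|+\nu_k, \tag{8}
$$
where $\nu_k=-\eta\xi_k^T(r_k+\beta r_{k-1})$.

Let $\hat r_k$ be the projection of $\beta r_{k-1}-\eta G_k$ onto the ball of radius $\Lambda$. It is $\mathcal F_k$-measurable, and $\|r_k-\hat r_k\|\le\eta\|\xi_k\|$. Hence
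$$
\mathbb E[\nu_k\mid\mathcal F_k]=-\eta\,\mathbb E[\xi_k^T(r_k-\hat r_k)\mid\mathcal F_k]\le\eta^2M^2. \tag{9}
$$

For any index $\tau\le K$, since $r_0=0$,
$$
\sum_{k=1}^\tau(G_k+\beta G_{k+1})^Tr_k=\sum_{k=1}^\tau G_k^T(r_k+\beta r_{k-1})+\beta G_{\tau+1}^Tr_\tau.
$$
Multiply the inequality of Lemma 3.2 by $\eta$ and sum. With (3), (8), and $1-\beta^2\ge\gamma$, one obtains in every run
$$
\beta^2\|r_\tau\|^2+\gamma\sum_{k=1}^\tau\big(\|r_k\|^2+\Lambda\|q_k\|\big)\le C\eta+\sum_{k=1}^\tau\nu_k+E_\tau, \tag{10}
$$
where $E_\tau=C\eta\sum_{k=1}^\tau(\gamma+\Lambda+\|G_{k+1}\|)a_k$.

Suppose first that $\eta\le\theta\gamma$. Lemma 3.1 gives $E_\tau\le C\theta\gamma\sum_{k\le\tau}\|r_k\|^2$, which is absorbed by the left-hand side of (10) if $C\theta\le\frac12$. Taking $\tau=K$ and using (9) proves (5). To prove (6), let $\tau$ be the smaller of $K$ and the first index with $q_k\ne0$. Then $\{k\le\tau\}\in\mathcal F_k$, so $\mathbb E\sum_{k\le\tau}\nu_k\le K\eta^2M^2$. On the event in (6), one has $\|r_\tau\|=\Lambda$, and (6) follows from (10).

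Suppose instead that $\Lambda\le\theta\gamma$, and take $\tau=K$. The conditional expectation of (7) at index $k+1$ gives
$$
\eta\|G_{k+1}\|\le2\Lambda+\mathbb E[\|q_{k+1}\|\mid\mathcal F_{k+1}].
$$
Since $a_k\le2\Gamma\Lambda^2$, it follows that
$$
\mathbb E[\eta\|G_{k+1}\|a_k]\le2\Lambda\,\mathbb E[a_k]+2\Gamma\Lambda^2\,\mathbb E\|q_{k+1}\|.
$$
We use this for $k<K$ and bound the term with $k=K$ by $C\eta$. Since also $\eta(\gamma+\Lambda)\le2\theta\gamma$, Lemma 3.1 yields
$$
\mathbb E[E_K]\le C\eta+C\theta\gamma\sum_{k=1}^K\mathbb E\big[\|r_k\|^2+\Lambda\|q_k\|\big].
$$
The sum is finite, so it can be absorbed in the expectation of (10) if $C\theta\le\frac12$. This proves (5). ∎

We fix this $\theta$ from now on. Next we relate the residual at $\bar x_k$ to averages along the run. Set $x_0=x_1$, $\omega_{k0}=\beta^k$, and $\omega_{kj}=\gamma\beta^{k-j}$ for $1\le j\le k$. These weights sum to one, and $\bar x_k=\sum_{j=0}^k\omega_{kj}x_j$. Define
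$$
V_k=\sum_{j=0}^k\omega_{kj}\|x_j-x_k\|^2.
$$

**Lemma 3.4.** *Under the conditions of Lemma 3.1, for all $k$ and $K$,*
$$
R(\bar x_k)\le\Big\|\sum_{j=0}^k\omega_{kj}G_j\Big\|+\sum_{j=1}^k\omega_{kj}\|c_j\|+CV_k,
\qquad
\sum_{k=1}^KV_k\le\frac{4}{\gamma^2}\sum_{k=1}^Ka_k.
$$

*Proof.* Let $F$ be either $G$ or $c$. For every $x\in\mathcal X$,
$$
\|F(x)-F(x_k)-F'(x_k)(x-x_k)\|\le C\|x-x_k\|^2. \tag{11}
$$
This is Taylor's theorem if $\|x-x_k\|\le1/(2\Gamma)$. Otherwise it follows from the boundedness of $F$ and $F'$.

By Jensen's inequality, $\|\bar x_k-x_k\|^2\le V_k$. If $V_k>1/(4\Gamma^2)$, the first claim holds because $R\le1$. Otherwise $\bar x_k\in\mathcal X$. Apply (11) at $\bar x_k$, and also average it over the points $x_j$ with weights $\omega_{kj}$. The affine terms agree, so $\|F(\bar x_k)-\sum_j\omega_{kj}F(x_j)\|\le CV_k$. Since $c_0=0$, the first claim follows.

For the second claim, $V_1=0$, and Minkowski's inequality gives $\sqrt{V_{k+1}}\le\sqrt\beta\,(\sqrt{V_k}+\|d_k\|)$. Taking Euclidean norms over $k$ yields
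$$
(1-\sqrt\beta)^2\sum_{k=1}^KV_k\le\sum_{k=1}^K\|d_k\|^2.
$$
Finally, $1-\sqrt\beta\ge\gamma/2$ and $\|d_k\|^2\le a_k$. ∎

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. Let $\epsilon\in(0,1/16]$ and $0<\gamma\le\min\{\epsilon^{1/4},\epsilon^2/M^2\}$, where $\epsilon^2/0=\infty$. Set*
$$
\beta=1-\gamma,\qquad \eta=\frac{\theta\gamma^2}{\sqrt\epsilon},\qquad
\Lambda=\begin{cases}\theta\gamma&\text{if }\gamma>\sqrt\epsilon,\\ \theta&\text{if }\gamma\le\sqrt\epsilon,\end{cases}\qquad
K=\Big\lceil\frac{1}{\gamma\epsilon^{3/2}}\Big\rceil.
$$
*Then Algorithm 1 satisfies*
$$
\frac1K\sum_{k=1}^K\mathbb E[R(\bar x_k)]\le C\epsilon. \tag{12}
$$
*In particular, the following hold.*

*(a) For $\gamma=\min\{\epsilon^{1/4},\epsilon^2/M^2\}$, one has $K\le2(\epsilon^{-7/4}+M^2\epsilon^{-7/2})$.*

*(b) For $\gamma=\min\{\epsilon^{1/2},\epsilon^2/M^2\}$, one has $K\le2(\epsilon^{-2}+M^2\epsilon^{-7/2})$. Moreover, with probability at least $1-C\sqrt\epsilon$, the first $K$ iterations coincide with those of the unclipped method of [5].*

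*Proof.* The parameters satisfy the conditions of Lemma 3.3, and $\Lambda\ge\theta\sqrt\epsilon$. Also, $K\eta M^2\le2\theta\gamma M^2/\epsilon^2\le2$. Thus (5) gives
$$
\frac1K\sum_{k=1}^K\mathbb E\|r_k\|^2\le C\eta\epsilon^{3/2}\le C\gamma^2\epsilon,
\qquad
\frac1K\sum_{k=1}^K\mathbb E\|q_k\|\le C\eta\epsilon. \tag{13}
$$
Note that $\sum_{k\ge j}\omega_{kj}\le1$ for each $j\ge1$. By (13) and Lemmas 3.1 and 3.4, the expectations of $V_k$ and of $\sum_j\omega_{kj}\|c_j\|$ are at most $C\epsilon$ on average over $k\le K$.

To treat the remaining term in Lemma 3.4, unroll (7) to obtain
$$
\sum_{j=0}^k\omega_{kj}G_j=\beta^kG_1-\frac{\gamma}{\eta}r_k-\frac1\eta\sum_{j=1}^k\omega_{kj}q_j-\sum_{j=1}^k\omega_{kj}\xi_j. \tag{14}
$$
We bound the expected norm of each term on the right, averaged over $k\le K$.

- The first contributes at most $\Gamma/(\gamma K)\le\Gamma\epsilon^{3/2}$.
- The second contributes at most $C\gamma^2\sqrt\epsilon/\eta\le C\epsilon$, by (13) and Jensen's inequality.
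- The third contributes at most $C\epsilon$, by (13).
- The fourth is a weighted sum of martingale differences. Its second moment is at most $\gamma^2M^2/(1-\beta^2)\le\gamma M^2\le\epsilon^2$.

This proves (12), and the bounds on $K$ are immediate. In case (b), one has $\eta\le\theta\gamma\le\sqrt\epsilon$, $\Lambda=\theta$, and $\beta\ge\frac12$. By (6), clipping occurs with probability at most $C\sqrt\epsilon$. ∎

By Markov's inequality, an index $k$ drawn uniformly from $\{1,\dots,K\}$ gives $R(\bar x_k)\le10C\epsilon$ with probability at least $0.9$. In case (b), the same holds for the unclipped method with probability at least $0.9-C\sqrt\epsilon$. Thus, at a fixed noise level, the method of [5] needs only suitable parameters and an averaged output to reach the order $\epsilon^{-7/2}$.

The projection is what makes (14) useful. The momentum vector is an average of values of the single smooth map $G$, so it predicts $G(\bar x_k)$ with an error that is quadratic in the spread of the iterates. With raw gradients, the step would instead predict $P(x_k)\nabla f(\bar x_k)$, which generally differs from $G(\bar x_k)$ at first order.

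### 3.2 Unprojected Momentum

We now show that no choice of optimizer repairs this defect. The idea is to make the raw gradient the same at every iterate, so that the output of the optimizer is known in advance. Short steps then make slow progress along a gentle slope. Each long step is made to occur on a steep slope, from which it lands in a new copy of the problem.

Fix a smooth odd function $\psi:\mathbb R\to\mathbb R$ with $0\le\psi'\le1$, $\psi'(0)=1$, and $\psi'=0$ outside $(-1,1)$. For $\delta\in(0,1/8]$ and $u=(p,s)\in\mathbb R^2$, define
$$
\varphi_\pm(u)=\sin(\delta p)+\tfrac14\psi\big(p\pm\psi(s)\big).
$$
For either sign, $\varphi=\varphi_\pm$ has the following properties.

- (P1) $|\varphi|\le\frac54$ and $\|\nabla\varphi\|\le\frac12$ everywhere.
- (P2) $\varphi(0)=0$ and $\partial_s\varphi(0)=\pm\frac14$.
- (P3) $\partial_s\varphi=0$ where $|s|\ge1$, and $\|\nabla\varphi\|\le\delta$ where $|p|\ge2$.
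- (P4) $\partial_p\varphi\ge\delta/2$ where $|\delta p|\le\pi/3$.

The *model problem* has variables $(t,u)\in\mathbb R\times\mathbb R^2$, objective $t$, and constraint $c=t-\varphi(u)$. With $h=\nabla\varphi(u)$, its projected gradient is $(\|h\|^2,h)/(1+\|h\|^2)$, which has norm $\|h\|/\sqrt{1+\|h\|^2}$. If $r_k=(-\lambda_k,0,0)$, then (2) becomes
$$
u_{k+1}=u_k+\frac{c_k-\lambda_k}{1+\|h_k\|^2}\,h_k,
\qquad
t_{k+1}=\varphi(u_k)+\frac{(c_k-\lambda_k)\|h_k\|^2}{1+\|h_k\|^2}. \tag{15}
$$

**Lemma 3.5.** *Let $\lambda_1,\dots,\lambda_N$ be real numbers with $|\lambda_k|\le100$ for $k<N$, and suppose that $130\delta^2N\le\frac34$. Then there are a choice of sign and a feasible starting point such that the iterates of (15) satisfy*
$$
|\delta p_k|\le1\quad\text{and}\quad|s_k|\le1\quad\text{for all }k\le N.
$$
*If $|\lambda_N|>100$, they also satisfy $s_{N+1}\ge\max\{14,|t_{N+1}|\}$.*

*Proof.* Choose the sign so that $\lambda_N\partial_s\varphi(0)\le0$. Start from an arbitrary $u_1$, with $t_1=\varphi(u_1)$. By (15) and (P1),
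$$
|c_{k+1}|\le\tfrac52+\tfrac15|c_k-\lambda_k|.
$$
By induction, $|c_k|\le30$ for $k\le N$. Hence $\|u_{k+1}-u_k\|\le130\|h_k\|\le65$ for $k<N$.

The continuous map $u_1\mapsto u_1-u_N$ therefore takes values in the disc of radius $65N$. By Brouwer's theorem it has a fixed point. We start from that point, so that $u_N=0$.

If $|s_k|\ge1$ for some $k\le N$, then (P3) shows that $s$ never changes again, which contradicts $s_N=0$. If $k<N$ and $|p_k|\ge2$, then (P3) gives $|p_k|\le|p_{k+1}|+130\delta$. Backward induction from $p_N=0$ yields $|p_k|\le2+130\delta N$, so $|\delta p_k|\le1$.

Finally, suppose that $|\lambda_N|>100$. Then $c_N-\lambda_N$ has the sign of $-\lambda_N$ and modulus at least $70$. By (15), (P1), and (P2),
$$
s_{N+1}=\frac{|c_N-\lambda_N|}{4(1+\|h_N\|^2)}\ge\frac{|c_N-\lambda_N|}{5}\ge\max\{14,|t_{N+1}|\}.\qquad∎
$$

**Theorem 3.2.** *There is an absolute constant $\Gamma$ with the following property. Let $\epsilon\in(0,1/24]$, $1\le K\le\epsilon^{-2}/2000$, and $n\ge K+4$. For every optimizer on $\mathbb R^n$, there is an instance of (1) with one constraint and exact gradients that satisfies Assumption 2.1, and on which the unprojected scheme has*
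$$
R(x)>\epsilon\quad\text{for every }x\text{ in the affine hull of }x_1,\dots,x_K.
$$

*Proof.* Let $e$ be the first coordinate vector, and define
$$
\hat r_k=\mathcal O_k(e,\dots,e),\qquad\lambda_k=-e^T\hat r_k\qquad(k\le K).
$$
Choose orthonormal coordinates $(t,p,s,w,\dots)$ in which $e$ is the $t$-direction and the $p$-, $s$-, and $w$-directions are orthogonal to $\hat r_1,\dots,\hat r_K$. Our functions will depend only on $(t,p,s,w)$. Motion in the other coordinates then has no effect on these four, and we ignore it.

Set $\delta=3\epsilon$, so that $\delta\le\frac18$ and $130\delta^2K\le\frac34$. Split $\{1,\dots,K\}$ into consecutive blocks by ending a block at $K$ and at each $k$ with $|\lambda_k|>100$. For the $i$th block, Lemma 3.5 supplies a function $\varphi_i\in\{\varphi_+,\varphi_-\}$ and a run of the model problem.

Translate the $i$th run by a vector $(\hat t_i,\hat p_i,\hat s_i)$. The first translation is zero. Each later one is chosen so that the run begins where the last step of the previous run lands. Before translation, every run begins at a point with $|s|\le1$ and $|t|\le\frac54$. The last claim of Lemma 3.5 therefore gives
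$$
\hat s_{i+1}-\hat s_i\ge13,\qquad|\hat t_{i+1}-\hat t_i|\le\hat s_{i+1}-\hat s_i+3. \tag{16}
$$

Choose a smooth partition of unity $\{\pi_i(s)\}$ on $\mathbb R$ with $\pi_i=1$ on $[\hat s_i-2,\hat s_i+2]$. In each gap between these intervals, let it pass from $\pi_i$ to $\pi_{i+1}$ by one fixed smooth step function, stretched over the whole gap. Extend it as a constant on the two outer half-lines. By (16), the first three derivatives of $H(s)=\sum_i\pi_i(s)\hat t_i$ are bounded by an absolute constant.

Define the inner and outer rectangles
$$
\begin{aligned}
\mathcal A_i&=\{(p,s):|\delta(p-\hat p_i)|\le1,\ |s-\hat s_i|\le1\},\\
\mathcal B_i&=\{(p,s):|\delta(p-\hat p_i)|<\pi/3,\ |s-\hat s_i|<2\}.
\end{aligned}
$$
The outer rectangles are disjoint. Using products of fixed cutoff functions, choose a smooth $\chi:\mathbb R^2\to[0,1]$ that vanishes on each $\mathcal A_i$ and equals one outside $\bigcup_i\mathcal B_i$. Since $\delta\le1$, its first three derivatives are bounded by an absolute constant. Now set
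$$
f=t-H(s)+\chi(p,s)\sin w,\qquad
c=t-H(s)-\sum_i\pi_i(s)\,\varphi_i(p-\hat p_i,s-\hat s_i).
$$
Let $x_1$ be the starting point of the first run, with $w=0$. The derivatives of $f$ and $c$ of orders one to three are bounded by an absolute constant. Also, $\partial_tc=1$ everywhere, and $|f|\le\frac94$ on the feasible set. Hence Assumption 2.1 holds with an absolute $\Gamma$ and $M=0$.

Consider a point with $w=0$ and $(p,s)\in\mathcal A_i$. There $\nabla f=e$, and $c$ agrees nearby with the $i$th translated model constraint. By induction on $k$, the optimizer receives only the vector $e$ and returns $\hat r_k$, and the iterates follow the translated model runs. In particular, $x_1,\dots,x_K$ lie in the hyperplane $w=0$.

It remains to bound $\|G\|$ on this hyperplane. If $(p,s)$ lies in no $\mathcal B_i$, then $\partial_wf=1$. The $w$-direction belongs to the null space of $J$, so $\|G\|\ge1$. If $(p,s)\in\mathcal B_i$, then the $(t,p,s)$-components of $G$ are those of the model problem. By (P1) and (P4),
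$$
\|G\|\ge\frac{\delta/2}{\sqrt{5/4}}=\frac{3\epsilon}{\sqrt5}>\epsilon.\qquad∎
$$

For the heavy-ball method and for Adam, each $\hat r_k$ is a multiple of $e$, so the construction already works with $n=4$.

The exponent in Theorem 3.2 is sharp. For the optimizer $r_k=-\eta g_k$ the two schemes have the same iterates. With $M=0$, $\beta=0$, $\Lambda=\theta$, and $\eta=\theta/\Gamma$, no clipping occurs, and Lemmas 3.1 and 3.3 give $\sum_k(\|G_k\|^2+\|c_k\|)\le C$. Thus, with exact gradients, the best unprojected scheme has complexity $\Theta(\epsilon^{-2})$, whereas a projected scheme achieves $O(\epsilon^{-7/4})$.

## 4 Local Convergence Rates

In the example of §3.2, the objective is linear at every iterate. We now determine how much constraint curvature is needed before projection matters. Gradients are exact in this section, and there is no clipping.

Let $x_*$ be a first-order point at which $J_*=J(x_*)$ has full row rank and near which $f$ and $c$ are three times continuously differentiable. Let $y_*$ be its multiplier, and let the columns of $Z$ be an orthonormal basis of the null space of $J_*$. Define
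$$
Y=\sum_{i=1}^m y_{*,i}\nabla^2c_i(x_*),\qquad B=Z^TYZ,\qquad W=Z^T\nabla^2f(x_*)Z+B,
$$
where $c_i$ denotes the $i$th constraint. Thus $W$ is the reduced Hessian of the Lagrangian, and $B$ is the part contributed by the constraints. Let $\mathcal P(\mu,L,b)$ be the class of such problems, in all dimensions, with $\mu I\preceq W\preceq LI$ and $\|B\|\le b$.

A *stationary linear optimizer* of order $\ell\ge1$ has real coefficients and the form
$$
r_k=\sum_{i=1}^{\ell}\beta_ir_{k-i}-\sum_{i=0}^{\ell}\eta_i\hat g_{k-i}.
$$
Here $\hat g_k=G_k$ in the projected scheme and $\hat g_k=\nabla f(x_k)$ in the unprojected scheme. Put
$$
D(z)=z^\ell-\sum_{i=1}^\ell\beta_iz^{\ell-i},\qquad Q(z)=\frac{1}{D(z)}\sum_{i=0}^\ell\eta_iz^{\ell-i}.
$$
We require $D(1)\ne0$ and write $\lambda=Q(1)$. For the heavy-ball method, $D(z)=z-\beta$, $Q(z)=\eta z/(z-\beta)$, and $\lambda=\eta/\gamma$.

Each scheme is a continuously differentiable map of the state $(x_k,\dots,x_{k-\ell},r_{k-1},\dots,r_{k-\ell})$. It has a fixed point with $x=x_*$, at which $r=0$ in the projected scheme and $r=-\lambda\nabla f(x_*)$ in the unprojected one. Its *local rate* is the spectral radius of its derivative at that fixed point. If the local rate is less than one, then nearby states converge linearly with every larger factor.

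**Lemma 4.1.** *For the unprojected scheme, $z\ne0$ is an eigenvalue of this derivative if and only if either $D(z)=0$ or the matrix*
$$
(z-1)I+\lambda B+Q(z)(W-B) \tag{17}
$$
*is singular. For the projected scheme, the same holds with $(z-1)I+Q(z)W$ in place of (17).*

*Proof.* Let $P_*=ZZ^T$. The derivative of $x\mapsto x-J(x)^\dagger c(x)$ at $x_*$ is $P_*$. Differentiating the identity $P(x)J(x)^Ty_*=0$ shows that the derivative of $x\mapsto P(x)J_*^Ty_*$ at $x_*$ is $-P_*Y$. In the unprojected scheme, the fixed value of $r$ is $\lambda J_*^Ty_*$. Thus $z\ne0$ is an eigenvalue exactly when there is a nonzero pair $(\hat x,\hat r)$ with
$$
z\hat x=P_*(\hat x+\hat r-\lambda Y\hat x),\qquad
D(z)\hat r=-\Big(\sum_{i=0}^\ell\eta_iz^{\ell-i}\Big)\nabla^2f(x_*)\hat x.
$$
If $D(z)=0$, one may take $\hat x=0$ and any nonzero $\hat r$ in the range of $J_*^T$. Otherwise, the first equation forces $\hat x=Z\zeta$ for some $\zeta$, and eliminating $\hat r$ gives (17).

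In the projected scheme, the fixed value of $r$ is zero, so the term $\lambda Y\hat x$ is absent. Also, $\nabla^2f(x_*)$ is replaced by $G'(x_*)$. Differentiating $G=\nabla f+J^Ty$ gives $Z^TG'(x_*)Z=W$. ∎

The first inequality in the next lemma is the gain-margin bound of [23]. The second is the corresponding derivative estimate.

**Lemma 4.2.** *Let $\rho\in(0,1)$, $z_0\ge1$, and $0<\alpha_1<\alpha_2$. Suppose that $Q$ is analytic on $\{|z|>\rho\}\cup\{\infty\}$, and that $z-z_0+\alpha Q(z)\ne0$ whenever $|z|>\rho$ and $\alpha\in[\alpha_1,\alpha_2]$. Then $Q(z_0)\ne0$,*
$$
\sqrt{\frac{\alpha_2}{\alpha_1}}\le\frac{z_0+\rho}{z_0-\rho},
\qquad\text{and}\qquad
\frac{1}{|Q(z_0)|}\Big(\frac1{\alpha_1}-\frac1{\alpha_2}\Big)\le\frac{4\rho}{z_0^2-\rho^2}.
$$

*Proof.* The hypothesis at $z=z_0$ gives $Q(z_0)\ne0$. Define
$$
F(z)=\frac{z-z_0+\alpha_2Q(z)}{z-z_0+\alpha_1Q(z)}.
$$
No convex combination of the numerator and denominator vanishes, so $F$ omits $(-\infty,0]$. Hence $h(\zeta)=\sqrt{F(\rho/\zeta)}$ is analytic on the unit disc, has positive real part, and satisfies $h(0)=1$. The Schwarz–Pick lemma for maps into the right half-plane gives
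$$
|h(\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|},\qquad
\frac{|h'(\zeta)|}{|h(\zeta)|}\le\frac{2}{1-|\zeta|^2}.
$$
The claims follow on taking $\zeta=\rho/z_0$, because
$$
F(z_0)=\frac{\alpha_2}{\alpha_1},\qquad
\frac{F'(z_0)}{F(z_0)}=\frac{1}{Q(z_0)}\Big(\frac1{\alpha_2}-\frac1{\alpha_1}\Big).\qquad∎
$$

**Theorem 4.1.** *Let $L\ge2\mu>0$ and $0\le b\le L$. Let $\rho_{\mathrm P}$ and $\rho_{\mathrm U}$ be the infima, over all stationary linear optimizers, of the worst local rate on $\mathcal P(\mu,L,b)$ for the projected and unprojected schemes, respectively. Then*
$$
\rho_{\mathrm P}=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu},
\qquad
\frac{\mu}{23\sqrt{L(\mu+b)}}\le1-\rho_{\mathrm U}\le\frac{91\,\mu}{\sqrt{L(\mu+b)}}.
$$
*For both schemes, the upper bound on the rate is achieved by a heavy-ball optimizer.*

*Proof.* We first bound the rates from below. For $w\in[\mu,L]$ and $v\in[-b,b]$, consider the problem in two variables with
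$$
f(t,u)=t+\tfrac12(w-v)u^2,\qquad c(t,u)=\tfrac12vu^2-t.
$$
At the origin it has $y_*=1$, $W=w$, and $B=v$.

Suppose that an optimizer has worst local rate at most $\rho\in(0,1)$. By Lemma 4.1, $Q$ has no poles in $|z|>\rho$, and
$$
z-1+\lambda v+(w-v)Q(z)\ne0\quad\text{for all }|z|>\rho\text{ and }w\in[\mu,L]. \tag{18}
$$
This holds with $v=0$ for either scheme, and with every $v\in[-b,b]$ for the unprojected scheme. For $v=0$, the left-hand side is real on $[1,\infty)$ and tends to $+\infty$. It is therefore positive at $z=1$, which shows that $\lambda>0$.

Apply Lemma 4.2 to (18) with $v=0$, $z_0=1$, and $(\alpha_1,\alpha_2)=(\mu,L)$. Since $L\ge2\mu$, it yields
$$
\rho\ge\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}
\qquad\text{and}\qquad
1-\rho\le4\lambda\mu. \tag{19}
$$
The first inequality is the lower bound on $\rho_{\mathrm P}$. It also gives $1-\rho\le2\sqrt{\mu/L}$, which proves the lower bound on $\rho_{\mathrm U}$ when $b\le\mu$.

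Now let $b>\mu$ and consider the unprojected scheme. Apply Lemma 4.2 to (18) with $v=-b$, $z_0=1+\lambda b$, and $(\alpha_1,\alpha_2)=(\mu+b,L+b)$. It gives $\sqrt{(L+b)/(\mu+b)}\le1+2/(\lambda b)$, and hence
$$
\lambda b\le\frac{4\sqrt{(L+b)(\mu+b)}}{L-\mu}\le8\sqrt2\,\sqrt{\frac{\mu+b}{L}}.
$$
Since $b\ge(\mu+b)/2$, one has $\lambda\le16\sqrt2/\sqrt{L(\mu+b)}$. The second inequality in (19) and $64\sqrt2<91$ complete the lower bound on $\rho_{\mathrm U}$.

We turn to the upper bounds and use the heavy-ball optimizer. Suppose that (17) annihilates a complex unit vector $\zeta$. Put $w=\zeta^*W\zeta\in[\mu,L]$ and $v=\zeta^*B\zeta\in[-b,b]$. Multiplying by $(z-\beta)\zeta^*$ and using $\lambda-\eta=\beta\lambda$ gives
$$
z^2-(1+\beta_v-\eta w)z+\beta_v=0,\qquad\text{where }\beta_v=\beta(1-\lambda v). \tag{20}
$$
For the projected scheme, the same equation holds with $\beta_v=\beta$. In both cases, the only other possible nonzero eigenvalue is $\beta$.

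For the projected scheme, take Polyak's parameters
$$
\eta=\frac{4}{(\sqrt L+\sqrt\mu)^2},\qquad\sqrt\beta=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}.
$$
Then $|1+\beta-\eta w|\le2\sqrt\beta$ for all $w\in[\mu,L]$. Both roots of (20) have modulus $\sqrt\beta$, which proves the formula for $\rho_{\mathrm P}$.

For the unprojected scheme, take $\eta=1/(32L)$ and $\gamma=2\sqrt{\eta(\mu+b)}\le\frac12$. Then $\lambda b\le\gamma/4$ and $\eta\mu\le\gamma^2/4$. In particular, $1-\beta_v\in[3\gamma/4,5\gamma/4]$. Nonreal roots of (20) have modulus
$$
\sqrt{\beta_v}\le1-\frac{3\gamma}{8}\le1-\frac{\eta\mu}{2\gamma}.
$$
Real roots $z_1,z_2$ have positive sum and product, so they are positive. The numbers $1-z_1$ and $1-z_2$ have product $\eta w$ and sum $1-\beta_v+\eta w$. Each is therefore at least
$$
\frac{\eta w}{1-\beta_v+\eta w}\ge\frac{\eta\mu}{5\gamma/4+\eta\mu}\ge\frac{\eta\mu}{2\gamma}.
$$
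Also, $1-\beta\ge\eta\mu/(2\gamma)$. Since $\eta\mu/(2\gamma)=\mu/\big(16\sqrt2\sqrt{L(\mu+b)}\big)$ and $16\sqrt2<23$, the proof is complete. ∎

The theorem shows that projection begins to matter once $b$ exceeds the *smallest* reduced curvature $\mu$. When $b$ is of order $L$, no stationary linear optimizer with raw gradients improves on the order $L/\mu$ of gradient descent.

Equation (20) explains the loss for the heavy-ball method. Without projection, the momentum parameter $\beta$ is in effect replaced by the matrix $\beta(I-\lambda B)$. Positive curvature in $B$ adds damping, and negative curvature removes it. For example, suppose that $B=-bI$ and Polyak's parameters are used. Then $\beta_v>1$, so the solution is unstable, as soon as $b>4\mu/(1-\sqrt{\mu/L})^2$. The projected method with the same parameters converges at Polyak's rate for every $B$.

## 5 Conclusion

Projecting gradients before averaging them changes the complexity of momentum SQP methods. With projection, a clipped heavy-ball method attains the order $\epsilon^{-7/4}+M^2\epsilon^{-7/2}$ known for unconstrained problems. The unclipped iteration of [5] attains the order $\epsilon^{-7/2}$ at a fixed noise level and, with exact gradients, Polyak's local rate. An optimizer that sees only raw gradients cannot improve on $\epsilon^{-2}$, and stationary linear momentum then loses a factor of order $\sqrt{1+b/\mu}$ locally.

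The global upper bound assumes a feasible starting point and uses parameters that depend on $\Gamma$, $M$, and $\epsilon$. We have not determined whether clipping is necessary when the noise is small, or whether the projected Adam method of [5] satisfies similar bounds.

## References

[1] A. S. Berahas, F. E. Curtis, D. P. Robinson, and B. Zhou. Sequential quadratic optimization for nonlinear equality constrained stochastic optimization. *SIAM J. Optim.*, 31, 2021.

[2] B. T. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 4, 1964.

[3] D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

[4] P. Márquez-Neila, M. Salzmann, and P. Fua. Imposing hard constraints on deep networks: Promises and limitations. arXiv:1706.02025, 2017.

[5] Q. Wang, C. Piermarini, Y. Zhu, and F. E. Curtis. Projected stochastic momentum methods for nonlinear equality-constrained optimization for machine learning. arXiv:2601.11795, 2026.

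[6] I. Loshchilov and B. Ginsburg. Training nGPT. arXiv:2608.01284, 2026.

[7] K. Hu, L. Zhang, W. Yu, M. Fredrikson, and H. Hu. Do orthogonality constraints help language-model training beyond sphere optimization? arXiv:2611.00593, 2026.

[8] F. E. Curtis, M. J. O'Neill, and D. P. Robinson. Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization. *Math. Program.*, 205, 2024.

[9] M. J. O'Neill. A two stepsize SQP method for nonlinear equality constrained stochastic optimization. arXiv:2408.16656, 2024.

[10] M. J. O'Neill and A. Tang. Complexity of an inexact stochastic SQP algorithm for equality constrained optimization. arXiv:2604.14351, 2026.

[11] Q. Shi, X. Wang, and H. Wang. A momentum-based linearized augmented Lagrangian method for nonconvex constrained stochastic optimization. *Math. Oper. Res.*, 2025.

[12] C. Criscitiello and N. Boumal. An accelerated first-order method for non-convex optimization on manifolds. *Found. Comput. Math.*, 23, 2023.

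[13] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*. North-Holland, 1970.

[14] N. Xiao, X. Liu, and K.-C. Toh. Dissolving constraints for Riemannian optimization. *Math. Oper. Res.*, 49, 2024.

[15] F. Patitucci, R. Jiang, and A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. arXiv preprint, 2025.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

[17] H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *J. Mach. Learn. Res.*, 24, 2023.

[18] N. Marumo and A. Takeda. Universal heavy-ball method for nonconvex optimization under Hölder continuous Hessians. *Math. Program.*, 2025.

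[19] K. Okamura, N. Marumo, and A. Takeda. Heavy-ball differential equation achieves $O(\varepsilon^{-7/4})$ convergence for nonconvex functions. arXiv preprint, 2024.

[20] A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

[21] C. Cartis, N. I. M. Gould, and Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 20, 2010.

[22] J. M. Altschuler and P. A. Parrilo. Acceleration by stepsize hedging: Multi-step descent and the silver stepsize schedule. *J. ACM*, 72, 2025.

[23] A. Tannenbaum. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 32, 1980.

[24] V. Ugrinovskii, I. R. Petersen, and I. Shames. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 155, 2023.
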